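\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Prior-Free Scheme for\\ Performance-Based Pricing in the Cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain, Mai and Vazirani showed that a cloud provider who knows the distribution of a customer's demand can minimize the customer's risk, under many measures at once, without losing expected revenue. We ask what is possible when there is no distribution. Daily revenues and list prices are arbitrary numbers in $[0,1]$, and total payments must always stay within a credit line of total list prices.

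We give an online scheme that, over $T$ days and with credit line $K=O(B\log T/\sqrt{\eps})$, is within a factor $1+\eps$ of a clairvoyant provider with credit line $B\ge1$. This holds for all non-negative convex risk functions simultaneously, up to an additive $O(K)$ times their Lipschitz constant. For credit lines up to $T^{1/100}$, this value of $K$ is optimal up to a constant, even for the variance alone.

A randomized version limits the gain from misreporting revenue to $O(\log\log T/\log T)$ per day for Lipschitz risks. Conversely, a scheme with non-negative prices and credit line $o(T)$ that halves the quadratic risk of a certain i.i.d.\ revenue stream must allow a gain of $\Omega(1/\log^2T)$ per day on some stream, when $T$ is a power of two.
\end{abstract}

\section{Introduction}

A company that runs its business in the cloud pays for the resources it rents whether or not they earn it anything that day. For a small company this is a serious source of risk. A large provider is much better placed to carry that risk, and can offer to do so as part of its service.

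Jain, Mai and Vazirani \cite{JMV} proposed a way of arranging this. The two parties agree on a distribution of demand, and the customer reports his revenue as a function of demand. The provider then charges the part of the revenue that lies above a \emph{water level}. The level is set so that the provider expects to collect as much as it would at list prices. This one price function minimizes the $\rho$-th moment of the deviation of profit from its mean for every $\rho>1$. So the provider need not know how the customer measures risk.

All of this rests on the agreed distribution, and the customers who most need protection are the least likely to have one. A startup grows, stalls and changes direction, and it chooses its own demand. If the distribution is wrong, the provider's loss can grow linearly with time.

In this paper we remove the distribution. The provider keeps an account of the difference between list prices and actual payments. We require its balance to stay within a \emph{credit line}, whatever the customer rents or reports. The customer's risk is compared with the least risk attainable by a provider who knows the entire future. We determine how much extra credit makes up for not knowing the future, and we study how nearly truthful such a scheme can be.

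\subsection{Related work}

The water-filling price of \cite{JMV} is a relative of Arrow's deductible \cite{Arrow}. Risk-averse cloud customers are also studied in \cite{HIL}. Repeated insurance of private income \cite{TW} and the linking of decisions through budgets \cite{JS} both assume a known distribution.

When the future is known, our problem is a form of production smoothing. It is classical that a single schedule then minimizes all convex costs \cite{MH,Veinott}. Without a sign constraint on prices this schedule is the taut string, which is also used to smooth stored video \cite{SZKT}. Online versions have been studied with lookahead \cite{Sen}, and for Brownian input with quadratic cost \cite{LS}.

For arbitrary inputs, the closest work concerns storage and queues. Competitive algorithms are known for minimizing the peak with a battery \cite{BJL,MLCQ}, and for storage networks with specified costs \cite{KLQS}. Neely \cite{Neely} steers decisions by the backlog of a queue, as we steer the water level by the balance. His guarantee is for a given objective and a benchmark with bounded lookahead. For a fixed queue size its error is a fixed amount per step, so it gives no competitive ratio. Online guarantees for many convex objectives at once are known in load balancing \cite{GMP}, where water-filling was recently shown to be minimax optimal \cite{BDK}. There the vector being balanced is indexed by agents, not by time. We know of no earlier online rule for smoothing over time that is $(1+\eps)$-competitive for all convex costs with a polylogarithmic buffer.

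Giving the online algorithm more of a resource than its benchmark goes back to \cite{ST,KP}. Our random choice of credit line follows Young's idea of loose competitiveness \cite{Young}.

\subsection{Our results and techniques}

Throughout, daily revenues and list prices lie in $[0,1]$, there are $T$ days, and the clairvoyant benchmark has credit line $B\ge 1$.

Our main result (Theorem~\ref{thm:main}) is a deterministic scheme with non-negative prices and credit line $K=O(B\log T/\sqrt\eps)$, for any $\eps\in(0,1]$. For every input and every non-negative convex risk function, its total risk is at most $1+\eps$ times that of the benchmark, plus $O(K)$ times the Lipschitz constant of the function. The scheme knows neither the risk function nor $T$.

We also find the trade-off between credit and risk (Corollary~\ref{cor:tight}). Let $T$ be large, let $300B\le K\le T^{1/100}$, and allow an additive $\sqrt T$ times the Lipschitz constant. Then the best possible ratio $\alpha^*$ satisfies
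\[
\ln\alpha^*=\Theta\big(\min\{u,u^2\}\big),\qquad\text{where } u=\frac{B\ln T}{K}.
\]
The lower bound holds for randomized schemes and for the variance alone. In this sense, serving all risk functions at once is no harder than serving one.

We then turn to incentives. With a random credit line of at most $\sqrt T$, even a customer who knows the future gains only $O(\log\log T/\log T)$ per day, times the Lipschitz constant, by misreporting his revenue (Theorem~\ref{thm:ic}). This slow rate cannot be made polynomial. For $T$ a power of two, a scheme with non-negative prices and credit line $o(T)$ that halves the quadratic risk of one particular i.i.d.\ stream must allow a gain of $\Omega(1/\log^2T)$ (Theorem~\ref{thm:iclower}).

Our scheme posts a new water level each morning. It reads the level off a \emph{gauge}, which converts the balance into a level and is more finely graduated where past profits have fallen. The level is thus a kind of generalized quantile of past profits, in the spirit of \cite{BC}. Up to an additive term, the scheme loses to the benchmark at a threshold only on days whose profit is within one graduation of that threshold. We build a gauge from square roots and use Hardy's inequality to show that those days matter little, at all thresholds at once. We have not tried to optimize constants.

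\section{A motivating example}

Suppose the list price is $1/2$ every day. The customer earns $3/4$ for $B$ days, then $1/4$ for $B$ days, and so on. A provider who knows this sets the water level to $0$. The profit is then constant, and the balance never exceeds $B/4$ in absolute value.

A provider who does not know this might lower the level in proportion to the debt, posting the level $-D/K$ when the customer owes $D$. The profit is then a moving average of past revenue minus list price. For $K\gg B$ it swings by about $B/(4K)$ in every cycle. The total squared deviation therefore grows linearly with time, while that of the informed provider is zero.

A better rule would keep the level at $0$ over a range of balances wider than $B/4$. But if every revenue is shifted by an unknown constant, this flat part is needed somewhere else. Each flat part uses up some of the credit line, so there cannot be one at every level. The provider has to learn where to put them, while the right places keep moving.

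\section{Model and definitions}

On day $t=1,\dots,T$, where $T\ge2$, the customer rents resources with list price $q_t\in[0,1]$ and earns revenue $v_t\in[0,1]$. These numbers are arbitrary. He pays a price $p_t$. His \emph{profit} is $y_t=v_t-p_t$, and the \emph{balance} is $D_t=\sum_{s\le t}(q_s-p_s)$. If $x_t=v_t-q_t$ denotes the profit at list price, then
\begin{equation}\label{eq:balance}
y_t=x_t+D_t-D_{t-1}.
\end{equation}
We write $z_+=\max\{z,0\}$.

\begin{definition}
A price sequence is \emph{$K$-fair} if $|D_t|\le K$ for all $t$, and \emph{non-negative} if $p_t\ge0$ for all $t$.
\end{definition}

\begin{definition}
A \emph{risk function} is a convex function $\varphi:\mathbb R\to[0,\infty)$. We denote by $G$ its Lipschitz constant on $[-1,1]$. The \emph{risk} of a price sequence is $\Risk(\varphi)=\sum_t\varphi(y_t)$. The least risk of a non-negative $B$-fair sequence on the given input is $\OPT_B(\varphi)$. We always assume $B\ge1$.
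\end{definition}

The functions $|y-\mu|^\rho$ give the moments considered in \cite{JMV}, and $(-y)_+$ gives the customer's total losses. Starred symbols $p^*_t,y^*_t,D^*_t$ will refer to a non-negative $B$-fair benchmark.

\begin{definition}
An \emph{online scheme} chooses $p_t$ as a measurable function of $(q_s,v_s)_{s\le t}$ and possibly of random coins. It is $K$-fair, or non-negative, if its prices are so for every input and all coins.
\end{definition}

The scheme learns $v_t$ from the customer. We take his reports to be true until Section~\ref{sec:ic}. Fairness protects the provider whether they are true or not.

\section{An online water-filling algorithm}

The algorithm of this section has three properties.
\begin{enumerate}
\item \emph{Fairness:} The balance is $O(B\log T/\sqrt\eps)$ in absolute value on every input.
\item \emph{Non-negativity:} No price is negative.
\item \emph{Stability:} Every risk is within a factor $1+\eps$ of $\OPT_B$, up to an additive term.
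\end{enumerate}

\begin{definition}
A \emph{gauge} assigns to each sequence $y_1,\dots,y_t\in[-1,1]$ a non-increasing, left-continuous function $H_t$ on $[-1,1]$, such that $0=H_0\le H_1\le H_2\le\cdots$. It has \emph{height} $h$ if $H_T\le h$ for every sequence.

Given $c\in[-1,1]$, a day $t$ with $y_t>c$ is \emph{far} from $c$ if $H_{t-1}(c)-H_{t-1}(y_t)>1$, and \emph{close} to $c$ otherwise. The gauge has \emph{loss} $(\alpha,\beta)$, where $\alpha\ge1$ and $\beta\ge0$, if for every sequence of length $T$ and every $c\in[-1,1]$,
\[
\sum_t(y_t-c)_+\le\alpha\Big(\sum_{t\text{ far from }c}(y_t-c)+\beta\Big).
\]
\end{definition}

The \emph{mirror image} $\overline H_t(c)$ is the function assigned to $-y_1,\dots,-y_t$, evaluated at $-c$. It is non-decreasing and right-continuous in $c$. The algorithm is given in Figure~\ref{alg:main}. Its profits are $y_t=\min\{v_t,L_t\}\in[-1,1]$, and its balance moves by at most $2$ a day.

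\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6.1in}
\textsc{GaugePricing}$(H,B)$

\textbf{Input:} A gauge $H$, a number $B\ge1$, and the pairs $(q_t,v_t)$, one per day.

\textbf{Output:} Non-negative prices $p_t$.

Set $D_0=0$. On day $t$:
\begin{enumerate}
\item From $y_1,\dots,y_{t-1}$ form the non-increasing function $\Phi_{t-1}=6B\,(H_{t-1}-\overline H_{t-1})$.
\item Post the water level
\[
L_t=\sup\big(\{-1\}\cup\{c\in[-1,1]:\Phi_{t-1}(c)>D_{t-1}\}\big).
\]
\item Charge $p_t=(v_t-L_t)_+$. Set $y_t=v_t-p_t$ and $D_t=D_{t-1}+q_t-p_t$.
\end{enumerate}
\end{minipage}}
\caption{Algorithm for Pricing without a Distribution.}
\label{alg:main}
\end{figure}

The main theorem rests on three lemmas. The first reduces pricing to the design of a gauge, and the other two supply gauges.

\begin{lemma}\label{lem:reduction}
If the gauge has height $h$ and loss $(\alpha,\beta)$, then \textsc{GaugePricing} is $K$-fair for $K=6Bh+2$. On every input and for every risk function,
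\[
\Risk(\varphi)\le\alpha\big(\OPT_B(\varphi)+2G(K+B+\beta)\big).
\]
\end{lemma}

\begin{proof}
We have $|\Phi_t|\le6Bh$. If $D_{t-1}>6Bh$, then $L_t=-1$ and $p_t\ge q_t$, so the balance does not rise. If $D_{t-1}<-6Bh$, then $L_t=1$ and $p_t=0$, so it does not fall. This proves fairness. Now fix a benchmark and a threshold $c\in[-1,1]$.

\emph{Profits above $c$.} Let $e_t=\Phi_{t-1}(c)-D_{t-1}$, and suppose that day $t$ is far from $c$. For $c<c'<y_t\le L_t$ we have $\Phi_{t-1}(c')>D_{t-1}$, so
\[
e_t>\Phi_{t-1}(c)-\Phi_{t-1}(c')\ge6B\big(H_{t-1}(c)-H_{t-1}(c')\big).
\]
Letting $c'\uparrow y_t$ gives $e_t>6B$.

Consider the maximal runs of consecutive days with $e_t>0$. From each run that contains a far day, form a \emph{block} $[a,b]$, where $a$ is the first day of the run and $b$ is its last far day. Every far day lies in a block, and $a\ge2$ because $e_1=0$. Using \eqref{eq:balance}, and then $e_{a-1}\le0$ and $e_b>6B\ge 2B+4$, we get
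\begin{align}
\sum_{t=a}^b(y_t-y_t^*)&=(D_b-D_{a-1})-(D_b^*-D_{a-1}^*)\le D_{b-1}-D_{a-2}+4+2B\notag\\
&\le\Phi_{b-1}(c)-\Phi_{a-2}(c)\le6B\big(H_{b-1}(c)-H_{a-2}(c)\big).\label{eq:block}
\end{align}
The next block starts on day $b+2$ or later. Hence the right sides add up to at most $6Bh$.

On each day of a block $L_t\ge c$, and we claim that
\[
(y_t-c)_+-(y_t^*-c)_+\le y_t-y_t^*.
\]
This is clear if $y_t\ge c$. Otherwise $y_t=v_t\ge y_t^*$, so the left side is at most $0$ and the right side is at least $0$. Summing over all blocks gives
\begin{equation}\label{eq:upper}
\sum_{t\text{ far}}(y_t-c)\le\sum_t(y_t^*-c)_++6Bh.
\end{equation}

\emph{Profits below $c$.} Now call $t$ far if $y_t<c$ and $\overline H_{t-1}(c)-\overline H_{t-1}(y_t)>1$. Suppose that $t$ is far and $y_t=L_t$. For $y_t<c'<c$ we have $\Phi_{t-1}(c')\le D_{t-1}$, so $-e_t\ge6B(\overline H_{t-1}(c)-\overline H_{t-1}(c'))$. Letting $c'\downarrow y_t$ gives $-e_t>6B$.

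Form blocks as before, from the runs with $-e_t>0$ and the far days with $y_t=L_t$. The computation \eqref{eq:block} with signs reversed gives
\[
\sum_{t=a}^b(y_t^*-y_t)\le6B\big(\overline H_{b-1}(c)-\overline H_{a-2}(c)\big).
\]
In a block $y_t\le L_t\le c$, so $(c-y_t)_+-(c-y_t^*)_+\le y_t^*-y_t$. A far day outside the blocks has $y_t=v_t\ge y_t^*$, so $c-y_t\le(c-y_t^*)_+$. Therefore
\begin{equation}\label{eq:lower}
\sum_{t\text{ far}}(c-y_t)\le\sum_t(c-y_t^*)_++6Bh.
\end{equation}

\emph{All risk functions.} Call $(y-c)_+$ and $(c-y)_+$ \emph{hinges}. By \eqref{eq:upper}, \eqref{eq:lower} and the definition of loss, each hinge $g$ with $c\in[-1,1]$ satisfies
\begin{equation}\label{eq:hinge}
\sum_tg(y_t)\le\alpha\Big(\sum_tg(y_t^*)+K+B+\beta\Big).
\end{equation}
A hinge with $|c|>1$ is zero or linear on $[-1,1]$. It too satisfies \eqref{eq:hinge}, because $|\sum_t(y_t-y_t^*)|\le K+B$.

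Let $\tilde\varphi(y)=\inf_z\{\varphi(z)+G|y-z|\}$. This function is convex, non-negative and $G$-Lipschitz. It is at most $\varphi$, and equals $\varphi$ on $[-1,1]$. Take a compact interval containing all $y_t$ and $y_t^*$, and expand $\tilde\varphi$ about a minimizer on that interval. This writes $\tilde\varphi$ there as a non-negative constant plus a mixture of hinges of total weight at most $2G$. Integrating \eqref{eq:hinge} completes the proof.
\end{proof}

For $\eps\in(0,1]$ put $\eta=\sqrt\eps/400$. The \emph{fine gauge} is $H_t=\eta^{-1}\ln(S_tN_t)$, where
\begin{gather*}
S_t(c)=1+\sum_{s\le t}\sqrt{(y_s-c)_+},\qquad
N_t(c)=1+\sum_{s\le t:\ y_s\ge c}\Big(1+\min\Big\{1,\sqrt{(y_s-c)/\delta_s}\Big\}\Big),\\
\delta_s=65\eta\,\big(S_{s-1}(y_s)/N_{s-1}(y_s)\big)^2.
\end{gather*}
Roughly, $S$ forces the profit of a close day to exceed $c$ by only an $O(\eta)$ fraction of the typical excess. The smoothed count $N$ forces close days to be an $O(\eta)$ fraction of the days above $c$. The product of the two fractions explains the square root of $\eps$.

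We will use the elementary bound
\begin{equation}\label{eq:sqrt}
\sqrt w-\sqrt{w-z}\ge\frac{z}{2\sqrt w}\qquad(w\ge z>0).
\end{equation}
We also use Hardy's inequality \cite[Theorem 326]{HLP}: if $a_i$ is the average of the first $i$ terms of a non-negative sequence, then $\sum_ia_i^2$ is at most four times the sum of the squares of that sequence.

\begin{lemma}\label{lem:fine}
The fine gauge has height $(2/\eta)\ln(2T+1)$ and loss $(1+\eps,\ 15+8\log_2T)$.
\end{lemma}

\begin{proof}
Monotonicity and left-continuity hold term by term, and $S_T,N_T\le2T+1$. It remains to bound the loss.

Fix $c$. Days with profit below $c$ do not affect $S$ or $N$ on $[c,1]$. Discard them and number the other days $1,\dots,n$. Let $z_i=y_i-c\in[0,2]$ and $U=\sum_{i=1}^nz_i$. Put $z_0=1$, put $z_i=0$ for $i>n$, and define
\[
\sigma_i=\sum_{k=0}^{i-1}\sqrt{z_k},\qquad a_i=\sigma_i/i.
\]
Write $S,N$ for the functions just before day $i$. Then $S(c)=\sigma_i$ and $i\le N(c)\le2i$. If day $i$ is close, then $S(y_i)\ge e^{-\eta}S(c)$ and $N(y_i)\ge e^{-\eta}N(c)$. In particular,
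\begin{equation}\label{eq:close}
S(c)-S(y_i)\le\eta\sigma_i,\qquad N(c)-N(y_i)\le2\eta i.
\end{equation}
Every earlier day contributes a non-negative amount to both differences.

\emph{Close days have small excess.} Let $i\ge8$ be close. There are at least $7i/8$ earlier days $k\ge1$. Each with $z_k<z_i$ contributes at least $1$ to $N(c)-N(y_i)$, so there are at most $2\eta i\le i/8$ of these. At most $i/2$ have $\sqrt{z_k}>2a_i$. Hence at least $i/4$ have $z_i\le z_k\le4a_i^2$. By \eqref{eq:sqrt}, each of them contributes at least $z_i/(4a_i)$ to $S(c)-S(y_i)$. So \eqref{eq:close} gives $z_i\le16\eta a_i^2$.

Also, $S(y_i)/N(y_i)$ lies between $e^{-\eta}a_i/2$ and $e^\eta a_i$. Since $e^{2\eta}<1.01$, we conclude that
\begin{equation}\label{eq:delta}
z_i\le16\eta a_i^2\le\delta_i\le66\eta a_i^2.
\end{equation}

\emph{Close days are rare.} Fix $j\ge3$ and consider the close days $i\in[2^j,2^{j+1})$. Put $b_j=\sigma_{2^{j+1}}/2^j$ and $\Delta=66\eta b_j^2$. By \eqref{eq:delta}, these days have $z_i\le\delta_i\le\Delta$. Group them into classes $z_i\in(\zeta/2,\zeta]$, for $\zeta=\Delta,\Delta/2,\Delta/4,\dots$

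Suppose a class has $m\ge1$ days. Let $i$ be its last day and $k$ any other. If $z_k<z_i$, then day $k$ contributes at least $1$ to $N(c)-N(y_i)$. Otherwise, since $z_k\le\delta_k$, it contributes
\[
\frac{\sqrt{z_k}-\sqrt{z_k-z_i}}{\sqrt{\delta_k}}\ge\frac{z_i}{2\sqrt{z_k\Delta}}\ge\frac14\sqrt{\frac\zeta\Delta}.
\]
By \eqref{eq:close}, $m-1\le16\eta2^j\sqrt{\Delta/\zeta}$. The total excess of the class is therefore at most $\zeta+16\eta2^j\sqrt{\zeta\Delta}$. Only classes with $\zeta<4$ can be non-empty. Summing two geometric series, the close days in $[2^j,2^{j+1})$ have total excess at most
\[
8+55\eta2^j\Delta=8+3630\,\eta^2\,2^jb_j^2.
\]

\emph{Summing over $j$.} We have
\[
\sum_{2^{j+1}\le i<2^{j+2}}a_i^2\ \ge\ \sigma_{2^{j+1}}^2\sum_{2^{j+1}\le i<2^{j+2}}\frac1{i^2}\ \ge\ \frac{2^jb_j^2}{4}.
\]
Hardy's inequality gives $\sum_ia_i^2\le4(1+U)$, so $\sum_j2^jb_j^2\le16(1+U)$. The first seven days have total excess at most $14$, and at most $\log_2T$ values of $j$ occur. Hence the total excess of all close days is at most
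\[
14+8\log_2T+58080\,\eta^2(1+U)\le15+8\log_2T+\frac\eps2U.
\]
The lemma follows because $1/(1-\eps/2)\le1+\eps$.
\end{proof}

The fine gauge needs a credit line of order at least $B\log T$. For smaller credit lines we use the \emph{coarse gauge} $H_t=2\lfloor\log_RS_t\rfloor$, where $R\ge8$.

\begin{lemma}\label{lem:coarse}
Let $J=\lfloor\log_R(2T+1)\rfloor$. The coarse gauge has height $2J$ and loss $(514R^3,\ 2J+1)$.
\end{lemma}

\begin{proof}
The function $S_t$ is continuous and non-increasing, and the floor is right-continuous. So $H_t$ is left-continuous. The other gauge properties and the height are immediate.

Fix $c$ and consider only days with $z_t=y_t-c>0$. \emph{Phase} $j$, for $0\le j\le J$, consists of those with $R^j\le S_{t-1}(c)<R^{j+1}$. Let $X_j$ and $Y_j$ be the sums of $z_t$ over its close and far days, and let $U_j=X_j+Y_j$. One day raises $S(c)$ by at most $\sqrt2$. So the sum of $\sqrt{z_t}$ over phase $j$ is at most $R^{j+1}+\sqrt2-R^j$. In particular $X_0\le2R$. We claim that for $j\ge1$,
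\begin{equation}\label{eq:phase}
X_j\le\tfrac12U_{j-1}+256R^3(Y_j+2).
\end{equation}

Assume $X_j>0$. Let $t$ be a close day of phase $j$ with the largest excess, and put $w=z_t$. Then $X_j\le R^{j+1}\sqrt w$, and closeness means $S_{t-1}(c+w)\ge R^j$. Let $\tau$ be the last day of phase $j-1$, so that $S_{\tau-1}(c)<R^j$. Then
\[
\Gamma:=S_{\tau-1}(c)-S_{\tau-1}(c+w)\le S_{t-1}(c+w)-S_{\tau-1}(c+w)\le\frac{Y_j+2}{2\sqrt w}.
\]
For the last step, note that only $\tau$ and the far days of phase $j$ contribute to the middle expression, and that $\sqrt{(z-w)_+}\le z/(2\sqrt w)$.

The sum of $\sqrt{z_s}$ over the days of phase $j-1$ other than $\tau$ is at least $R^j-R^{j-1}-2\sqrt2\ge R^j/2$. If the days with $z_s>64R^2w$ supply at least $R^j/4$ of this sum, then $U_{j-1}\ge2R^{j+1}\sqrt w\ge2X_j$. Otherwise the days with $z_s\le64R^2w$ supply at least $R^j/4$. Each of them contributes at least $\sqrt{z_s}/(128R^2)$ to $\Gamma$: this is trivial if $z_s\le w$ and follows from \eqref{eq:sqrt} otherwise. Thus $Y_j+2\ge2\sqrt w\,\Gamma\ge X_j/(256R^3)$. This proves \eqref{eq:phase}.

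Let $U=\sum_jU_j$ and $Y=\sum_jY_j$. Summing over $j$ gives $U-Y\le2R+U/2+256R^3(Y+2J)$. Hence $U\le514R^3(Y+2J+1)$.
\end{proof}

\begin{theorem}\label{thm:main}
The following hold on every input, for all risk functions $\varphi$ simultaneously.
\begin{enumerate}
\item[(a)] For $\eps\in(0,1]$, \textsc{GaugePricing} with the fine gauge is non-negative and $K$-fair, where $K=4800B\ln(2T+1)/\sqrt\eps+2$, and
\[
\Risk(\varphi)\le(1+\eps)\OPT_B(\varphi)+O(GK).
\]
\item[(b)] For $R\ge8$, \textsc{GaugePricing} with the coarse gauge is non-negative and $K$-fair, where $K=12B\log_R(2T+1)+2$, and
\[
\Risk(\varphi)\le514R^3\big(\OPT_B(\varphi)+O(G(K+B))\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:reduction} to the gauges of Lemmas~\ref{lem:fine} and~\ref{lem:coarse}. In both cases $\beta\le K$, and in the first case also $B\le K$.
\end{proof}

Neither gauge uses $T$, so the guarantees hold at every horizon. The analysis assumes exact real arithmetic. One evaluation of the monotone function $\Phi_t$ takes $O(t)$ operations, and binary search locates the level to any precision.

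When a distribution does exist, the scheme approaches the price of \cite{JMV} without being told the distribution.

\begin{corollary}\label{cor:iid}
Let the pairs $(q_t,v_t)$ be i.i.d. Let $p_t^\circ=(v_t-L)_+$, where $L\in[-1,1]$ satisfies $\E p_t^\circ=\E q_t$, and let $V=\E\varphi(v_t-p_t^\circ)$. The scheme of Theorem~\ref{thm:main}(a) has
\[
\E\Risk(\varphi)/T\le(1+\eps)V+O(G/B+GK/T).
\]
Every non-negative $K$-fair sequence, even a clairvoyant one, has $\E\Risk(\varphi)/T\ge V-GK/T$.
\end{corollary}

\begin{proof}
Let $\xi_t=q_t-p_t^\circ$. It has mean $0$ and $|\xi_t|\le2$. Define a benchmark by letting $D_t^*$ be the point of $[-B,B]$ nearest to $D_{t-1}^*+\xi_t$. Then $p_t^*$ lies between $q_t$ and $p_t^\circ$, so $p_t^*\ge0$ and $y_t^*\in[-1,1]$. Moreover,
\[
(D_{t-1}^*+\xi_t)^2\ge(D_t^*)^2+2B\,|p_t^*-p_t^\circ|.
\]
Taking expectations and summing gives $\sum_t\E|p_t^*-p_t^\circ|\le2T/B$. So $\E\OPT_B(\varphi)\le TV+2GT/B$, which proves the first claim.

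Let $g$ be a subgradient of $\varphi$ at $L$ with $|g|\le G$. On $(-\infty,v_t]$, the function $\varphi(y)-gy$ is least at $v_t-p_t^\circ$. Hence $\varphi(v_t-p_t)\ge\varphi(v_t-p_t^\circ)+g(p_t^\circ-p_t)$ whenever $p_t\ge0$. The second claim follows since $\E\sum_t(p_t^\circ-p_t)=\E D_T$.
\end{proof}

For example, $B=\ln T$ and $\eps=1/\ln T$ give average risk tending to $V$, with a credit line of $O(\log^{5/2}T)$.

\section{A matching lower bound}

The idea behind the lower bound is familiar from consumption theory \cite{Hall}: saving does not help to smooth an income that is a martingale. A clairvoyant provider, in contrast, gains at every change of income. We let the martingale range over $\Theta(\log T)$ scales, so that these gains add up.

In this section $q_t=1/2$ and $v_t=1/2+x_t$, with $x_t\in[0,1/2]$. An \emph{episode} is given by a non-negative martingale $\xi_0,\xi_1,\dots$ with $\xi_0$ fixed, and a bounded stopping time $\tau$. It consists of stages $k=0,\dots,\tau$. Stage $k$ lasts $n_k$ days, a number determined by $\xi_0,\dots,\xi_k$, and on each of them $x_t=\xi_k$. The episode is independent of earlier days and of the scheme's coins. We write $\Lambda=\E\sum_{k\le\tau}n_k\xi_k^2$ for its expected quadratic risk at list prices.

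\begin{lemma}\label{lem:martingale}
Every $K$-fair online scheme has $\E\sum_ty_t^2\ge\Lambda-4K\xi_0$ on the days of an episode.
\end{lemma}

\begin{proof}
Let $d_k$ be the balance at the end of stage $k$, and $d_{-1}$ the balance before stage $0$. By \eqref{eq:balance}, $y_t^2\ge x_t^2+2x_t(D_t-D_{t-1})$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{k=0}^\tau\xi_k(d_k-d_{k-1})=\xi_\tau d_\tau-\xi_0d_{-1}-\sum_{k<\tau}d_k(\xi_{k+1}-\xi_k).
\end{equation}
The last sum has mean $0$, since $d_k$ is fixed before $\xi_{k+1}$ is drawn. Each of the other two terms has mean at least $-K\xi_0$, since $\E\xi_\tau=\xi_0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $T$ be sufficiently large and $1\le B\le K\le T^{1/100}$. Put
\[
u=\frac{B\ln T}K,\qquad\theta=\min\Big\{\frac12,\frac u{12800}\Big\},\qquad\alpha_0=\max\Big\{1+\frac{\theta^2}{90},\ \frac14e^{u/1700}\Big\}.
\]
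For every $K$-fair online scheme, even a randomized one with negative prices, there is an input on which
\[
\E\sum_t(y_t-\bar y)^2\ge\alpha_0\OPT_B(y^2)+T^{0.6},
\]
where $\bar y$ is the scheme's average profit.
\end{theorem}

Centering only lowers a sum of squares. So the bound applies both to the risk function $y^2$ and to the variance.

\begin{proof}
Let $\lambda=(\ln T)/100$, so that $K\le e^\lambda$. For each of the two terms $\alpha$ in the definition of $\alpha_0$ that exceeds $1$, we construct an episode with $\xi_0\ge e^{-3\lambda}$. It may be preceded by idle days, on which $x_t=0$, and its total length is at most $e^{11\lambda}$. We also construct a benchmark on these days that starts and ends with balance $0$. Its expected quadratic risk $\Lambda^*$ will satisfy
\begin{equation}\label{eq:goal}
\Lambda-4K\xi_0\ge\alpha\Lambda^*+4K\xi_0.
\end{equation}

This suffices. Cut the horizon into intervals of $\lfloor T^{1/3}\rfloor$ days, put an independent copy in each full interval, and make all other days idle. By Lemma~\ref{lem:martingale} and \eqref{eq:goal},
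\[
\E\sum_ty_t^2\ge\alpha\,\E\OPT_B(y^2)+T^{0.63}.
\]
Also $|\sum_ty_t|\le K+\sum_tx_t\le T^{0.78}$, so $T\bar y^2\le T^{0.56}$. Subtract this and fix a suitable outcome of the input.

\emph{The first term.} Note that $e^{-\lambda}\le\theta\le B\lambda/(128K)$. Let $\xi_0=e^{-3\lambda}$ and $\xi_{k+1}=(1\pm\theta)\xi_k$, with independent fair signs. Let $m=\lfloor\lambda/\theta^2\rfloor$. Stop at the first $k$ with $k=m$ or $|\ln(\xi_k/\xi_0)|>2\lambda$. Take $n_k=\lceil8B/(\theta\xi_k)\rceil$. All levels lie in $[e^{-5\lambda}/2,\,1/2]$, so the length is at most $(\lambda e^{2\lambda}+1)\cdot17e^{7\lambda}\le e^{11\lambda}$.

Let $Z=\sum_{k<\tau}\xi_k$. Then $\E Z=\xi_0\widetilde\E\tau$, where $\widetilde\E$ refers to the measure under which each sign is $+$ with probability $(1+\theta)/2$. Under that measure the increments of $\ln\xi_k$ are i.i.d., with mean in $[0,\theta^2]$ and variance at most $4\theta^2$. By Kolmogorov's inequality, their first $m$ centered partial sums all lie in $[-\lambda,\lambda]$ with probability at least $1-4/\lambda\ge1/2$. In that event $\tau=m$. Hence $\E Z\ge\xi_0\lambda/(4\theta^2)$, and
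\[
s:=\tfrac12B\theta\,\E Z\ge16K\xi_0.
\]
We have $\sum_{k\le\tau}\xi_k\le\frac52Z$ and $n_k\xi_k\le9B/\theta$. So $\Lambda\le45s/\theta^2$.

The benchmark ends stage $k<\tau$ with balance $d_k^*=B\,\mathrm{sign}(\xi_{k+1}-\xi_k)$, and has $d_{-1}^*=d_\tau^*=0$. Its balance moves linearly within each stage. Its prices are at least $1/2-2B/n_k\ge0$. By \eqref{eq:parts}, its risk is
\[
\sum_{k\le\tau}n_k\xi_k^2-2B\theta Z+\sum_{k\le\tau}\frac{(d_k^*-d_{k-1}^*)^2}{n_k}.
\]
The last sum is at most $\sum_{k\le\tau}B\theta\xi_k/2\le\frac54B\theta Z$. Thus $\Lambda^*\le\Lambda-s$, and
\[
\Lambda-4K\xi_0\ge\Lambda^*+\frac s2+4K\xi_0\ge\Big(1+\frac{\theta^2}{90}\Big)\Lambda^*+4K\xi_0.
\]

\emph{The second term.} Let $m=\lceil16K/B\rceil\le17K/B$ and $r=\lfloor e^{\lambda/m}\rfloor$. Then $r/2\ge\frac14e^{u/1700}$, so we may assume $r\ge2$. Let $n_k=\lceil2B\rceil r^{m-k}$, and begin with an idle stage of $n_{-1}$ days. Let $\xi_0=B/n_0\ge e^{-\lambda}/3$. Let $\xi_{k+1}$ be $r\xi_k$ with probability $1/r$, and $0$ otherwise. Stop when $\xi_k=0$ or $k=m-1$. The length is at most $2n_{-1}\le6e^{3\lambda}$.

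Each stage with $\xi_k>0$ has total list profit $B$. So $\Lambda=mB\xi_0\ge16K\xi_0$. The benchmark spreads the list profit of each such stage evenly over the preceding stage, which is $r$ times as long. Its balance stays in $[0,B]$. Its profits are at most $1/2$, so its prices are non-negative. We get $\Lambda^*=\Lambda/r$, and
\[
\Lambda-4K\xi_0\ge\frac\Lambda2+4K\xi_0=\frac r2\Lambda^*+4K\xi_0.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:tight}
Let $T$ be sufficiently large, $300B\le K\le T^{1/100}$, and $u=B\ln T/K$. Let $\alpha^*$ be the infimum of all $\alpha\ge1$ for which some non-negative $K$-fair online scheme has $\E\Risk(\varphi)\le\alpha\OPT_B(\varphi)+G\sqrt T$ for all inputs and all risk functions. Then $\ln\alpha^*=\Theta(\min\{u,u^2\})$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives $\ln\alpha^*\ge\ln\alpha_0=\Omega(\min\{u,u^2\})$. If $u\le10^{-4}$, apply Theorem~\ref{thm:main}(a) with $\eps=(10^4u)^2$. Otherwise apply part (b) with $R=\max\{8,(2T+1)^{24B/K}\}$. This gives $\ln\alpha=O(1+u)$, which is $O(\min\{u,u^2\})$ in that range. In both cases the scheme is $K$-fair and its additive term is $O(GT^{1/4})$.
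\end{proof}

\section{A nearly incentive compatible scheme}\label{sec:ic}

The provider sees what is rented, but not what it earns. The customer may therefore report any $\hat v\in[0,1]^T$. Prices are computed from $\hat v$, while his risk is computed from the true revenues $v$.

\begin{definition}
A scheme is \emph{$\gamma$-truthful for $\varphi$} if, for all $q$, $v$ and $\hat v$, the expected risk from reporting $v$ exceeds that from reporting $\hat v$ by at most $\gamma T$.
\end{definition}

A false report can only produce another fair price sequence. So a liar does no better than a clairvoyant provider with the scheme's own credit line. We choose that line at random, so that on average it is worth little more than the benchmark's.

\begin{theorem}\label{thm:ic}
Let $T$ be sufficiently large and $B\le T^{1/4}$. There is a randomized, non-negative, $\sqrt T$-fair online scheme that, for every risk function $\varphi$, is $O(G\log\log T/\log T)$-truthful and under true reports satisfies
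\[
\Risk(\varphi)\le(1+1/\ln T)\OPT_B(\varphi)+O(G\sqrt T).
\]
The bound on the expected gain holds even if the false report depends on the scheme's coins.
\end{theorem}

\begin{proof}
Let $\eps=1/\ln T$ and $\kappa=4800\ln(2T+1)/\sqrt\eps+2$. Let $m=\lfloor\ln T/(4\ln\kappa)\rfloor$ and $B_j=B\kappa^j$, so that $B_m\le\sqrt T$. Choose $j$ uniformly from $\{0,\dots,m-1\}$, and run the scheme of Theorem~\ref{thm:main}(a) with $B_j$ in place of $B$. It is $B_{j+1}$-fair. The risk bound follows from $\OPT_{B_j}\le\OPT_B$.

Let $g$ be a subgradient of $\varphi$ at $0$, and put $\psi(y)=\varphi(y)-\varphi(0)-gy$. This is a risk function. On $[-1,1]$ it is $2G$-Lipschitz and at most $2G$. The total profits of two $\sqrt T$-fair sequences differ by at most $2\sqrt T$. So replacing $\varphi$ by $\psi$ changes the gain from a false report by at most $2G\sqrt T$.

Let $o_j=\OPT_{B_j}(\psi)$ on the true input. Charging list prices shows that $0\le o_j\le2GT$. The true report has $\psi$-risk at most $(1+\eps)o_j+O(G\sqrt T)$, and every report has $\psi$-risk at least $o_{j+1}$. The expected gain is therefore at most
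\[
\frac1m\sum_{j=0}^{m-1}(o_j-o_{j+1})+2\eps GT+O(G\sqrt T)\le2GT\Big(\frac1m+\eps\Big)+O(G\sqrt T).
\]
Finally, $m=\Theta(\log T/\log\log T)$.
\end{proof}

We now show that an inverse polylogarithmic gain is unavoidable. Take $q_t=1/2$ and $v_t=(1+\cos\chi_t)/2$, where the angles $\chi_t$ are independent and uniform. Call this the \emph{cosine stream}. At list prices its expected quadratic risk is $T/8$. The water-filling price of \cite{JMV} has level $0$ and removes all of this risk, and by Corollary~\ref{cor:iid} our scheme removes almost all of it when $B$ is large and $K=o(T)$.

\begin{theorem}\label{thm:iclower}
Let $T=2^\ell$, $K\le T$ and $0\le\gamma\le1$. If a non-negative $K$-fair online scheme, possibly randomized, is $\gamma$-truthful for $\varphi(y)=y^2$, then on the cosine stream
\[
\E\Risk(y^2)\ge T/8-K-5T\ell\sqrt\gamma.
\]
\end{theorem}

The proof uses the standard potential function of a truthful mechanism \cite{Rochet}. We deform the cosine stream into a constant one, by steps that an online scheme can hardly anticipate. There is one round of steps for each time scale, which was suggested by the logarithmic norm of triangular truncation \cite{KwP}.

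\begin{proof}
Fix $q_t=1/2$ and identify a report with the vector $x=v-q\in[-\frac12,\frac12]^T$. Let $w(x)=p-q$ be the resulting surcharges, and let $\bar w(x)$ be their expectation over the coins. Since $y=x-w(x)$, a truthful customer's expected risk is $\|x\|_2^2-\Psi(x)$, where
\[
\Psi(x)=2\langle x,\bar w(x)\rangle-\E\|w(x)\|_2^2.
\]
Applying truthfulness to a customer with true vector $x'$ who reports $x$, we get
\begin{equation}\label{eq:subgradient}
\Psi(x')\ge\Psi(x)+2\langle x'-x,\bar w(x)\rangle-\gamma T.
\end{equation}
Fairness gives $\Psi(x)\le K$ if all coordinates of $x$ are equal. Fairness and non-negativity give $\|w(x)\|_1\le\sum_t(p_t+q_t)\le2T$.

For $0\le j\le\ell$, define a random vector $X^j$ as follows. Cut the days into intervals of length $2^j$. Give each interval an independent uniform angle, and set the coordinates in it to half the cosine of that angle. Then $X^0$ is the cosine stream, and $X^\ell$ has equal coordinates.

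We pass from $X^j$ to $X^{j+1}$ in $n$ steps. Group the intervals of length $2^j$ into consecutive pairs. For each pair draw a uniform angle $\chi$ and a uniform $\omega\in[-\pi,\pi]$, all independently. For $0\le i\le n$, let $Z^i$ be the vector in which the later interval of the pair has angle $\chi$, and the earlier one has angle
\[
\chi^i=\chi-(1-i/n)\,\omega\pmod{2\pi}.
\]
Then $Z^0$ is distributed as $X^j$, and $Z^n$ as $X^{j+1}$.

On a later interval, $Z^{i+1}_t=Z^i_t$. Now let $t$ lie in an earlier interval. As the scheme is online, $\bar w_t(Z^i)$ is determined by $\chi^i$ and the preceding pairs. The variable $\omega$ is independent of these, because $\chi^i$ is uniform for each value of $\omega$. Conditionally on them, $Z_t^{i+1}=\frac12\cos(\chi^i+\omega/n)$ therefore has mean $Z_t^i\,\E\cos(\omega/n)$. Since $1-2/n^2\le\E\cos(\omega/n)\le1$,
\[
2\,\E\langle Z^{i+1}-Z^i,\bar w(Z^i)\rangle\ge-2\cdot\frac2{n^2}\cdot\frac12\cdot2T=-\frac{4T}{n^2}.
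\]
Take expectations in \eqref{eq:subgradient} and add over all $n\ell$ steps. This gives
\[
K\ge\E\Psi(X^\ell)\ge\E\Psi(X^0)-T\ell\,(n\gamma+4/n).
\]
If $\gamma>0$, take $n=\lceil2/\sqrt\gamma\rceil$, so that $n\gamma+4/n\le5\sqrt\gamma$. If $\gamma=0$, let $n\to\infty$. The theorem follows from $\E\|X^0\|_2^2=T/8$.
\end{proof}

\begin{corollary}
Let $T$ range over powers of two. A non-negative $o(T)$-fair online scheme that halves the expected quadratic risk of the cosine stream can be $\gamma$-truthful for $y^2$ only if $\gamma=\Omega(1/\log^2T)$.
\end{corollary}

This does not conflict with the incentive compatibility in \cite{JMV}. There, fairness is required only in expectation under an agreed distribution.

\section{Discussion}

Jain, Mai and Vazirani were led to linear prices by the concern that a customer might pay more for fewer resources. A credit line limits this distortion without restricting the form of the daily price. If list prices are monotone, a customer who rents less every day pays at most $2K$ more in total.

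The proof of Theorem~\ref{thm:main} uses nothing specific to the cloud. The balance may equally be the content of a buffer or the charge of a lossless battery.

Three questions remain open. The first is to close the gap between $1/\log^2T$ and $\log\log T/\log T$ for the gain from misreporting. The second is to find the true constant in the credit line, since ours is far too large for practice. The third is to extend the trade-off to many customers who share one credit line, so that the provider can pool their risks as well as spread them over time.

\begin{thebibliography}{99}

\bibitem{Arrow} K. J. Arrow. Uncertainty and the welfare economics of medical care. \emph{American Economic Review}, 53, 1963.

\bibitem{BDK} S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg. Water-filling is universally minimax optimal. arXiv:2603.26893, 2026.

\bibitem{BJL} A. Bar-Noy, M. P. Johnson, and O. Liu. Peak shaving through resource buffering. In \emph{WAOA}, 2008.

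\bibitem{BC} J. Breckling and R. Chambers. M-quantiles. \emph{Biometrika}, 75, 1988.

\bibitem{GMP} A. Goel, A. Meyerson, and S. Plotkin. Approximate majorization and fair online load balancing. \emph{ACM Transactions on Algorithms}, 1, 2005.

\bibitem{Hall} R. E. Hall. Stochastic implications of the life cycle--permanent income hypothesis: theory and evidence. \emph{Journal of Political Economy}, 86, 1978.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem{HIL} D. Hoy, N. Immorlica, and B. Lucier. On-demand or spot? Selling the cloud to risk-averse customers. arXiv:1612.06347, 2016.

\bibitem{JS} M. O. Jackson and H. F. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75, 2007.

\bibitem{JMV} K. Jain, T. Mai, and V. V. Vazirani. A performance-based scheme for pricing resources in the cloud. arXiv:1610.00157, 2016.

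\bibitem{KP} B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. \emph{Journal of the ACM}, 47, 2000.

\bibitem{KLQS} A. Kim, V. Liaghat, J. Qin, and A. Saberi. Online energy storage management: an algorithmic approach. In \emph{APPROX/RANDOM}, 2016.

\bibitem{KwP} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica}, 34, 1970.

\bibitem{LS} M. Lifshits and E. Setterqvist. Energy of taut strings accompanying Wiener process. arXiv:1405.1651, 2014.

\bibitem{MLCQ} Y. Mo, Q. Lin, M. Chen, and S.-Z. J. Qin. Optimal online peak minimization using energy storage. arXiv:2103.00005, 2021.

\bibitem{MH} F. Modigliani and F. E. Hohn. Production planning over time and the nature of the expectation and planning horizon. \emph{Econometrica}, 23, 1955.

\bibitem{Neely} M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. In \emph{IEEE Conference on Decision and Control}, 2010.

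\bibitem{Rochet} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16, 1987.

\bibitem{SZKT} J. D. Salehi, Z.-L. Zhang, J. Kurose, and D. Towsley. Supporting stored video: reducing rate variability and end-to-end resource requirements through optimal smoothing. \emph{IEEE/ACM Transactions on Networking}, 6, 1998.

\bibitem{Sen} S. Sen, J. Rexford, J. Dey, J. Kurose, and D. Towsley. Online smoothing of variable-bit-rate streaming video. \emph{IEEE Transactions on Multimedia}, 2, 2000.

\bibitem{ST} D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. \emph{Communications of the ACM}, 28, 1985.

\bibitem{TW} J. Thomas and T. Worrall. Income fluctuation and asymmetric information: an example of a repeated principal-agent problem. \emph{Journal of Economic Theory}, 51, 1990.

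\bibitem{Veinott} A. F. Veinott, Jr. Least $d$-majorized network flows with inventory and statistical applications. \emph{Management Science}, 17, 1971.

\bibitem{Young} N. E. Young. The $k$-server dual and loose competitiveness for paging. \emph{Algorithmica}, 11, 1994.

\end{thebibliography}

\end{document}
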